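\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{Direct Search with Flooding and the Critical Dimension of Nonsmooth Stochastic Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
We study how many noisy function evaluations are needed to find an $(r,\eps)$-Goldstein stationary point of a Lipschitz function on $\R^n$. Every evaluation carries fresh unbiased noise, and the dimension, the Lipschitz constant, the initial gap and the noise variance are fixed. Randomized smoothing takes $\mathcal O((r\eps)^{-3})$ samples in this model. For $n\le4$, we give a multilevel direct-search method that takes only $(r\eps)^{-2-o(1)}$ samples. This exponent is optimal, and is that of a single sufficient-decrease test. For $n\ge5$, every randomized algorithm needs $\Omega((r\eps)^{-2}\eps^{-1/10})$ samples. Hence, for $r$ fixed or polynomial in $\eps$, the exponent $2$ is attainable exactly when $n\le4$. We also prove that $(r\eps)^{-3}$ is optimal up to logarithms in fixed dimension: for $n\ge25$ when $r$ is fixed, and for $n\ge37$ when $r=\eps$. All lower bounds hold with additive Gaussian noise.

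\section{Introduction}\label{sec:intro}

Consider the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is $L$-Lipschitz, possibly nonsmooth and nonconvex, and $f(0)-\inf f\le\Gamma$. A call to the oracle at $x$ returns one fresh sample with mean $f(x)$ and variance at most $\sigma^2$. Common random numbers are not available. The target is an \emph{$(r,\eps)$-Goldstein stationary point} \cite{Goldstein,ZLJSJ}, that is, a point $x$ with
\[
\operatorname{dist}\bigl(0,\partial_rf(x)\bigr)\le\eps,
\qquad
\partial_rf(x):=\operatorname{conv}\bigcup_{\|y-x\|\le r}\partial_Cf(y),
\]
where $\partial_C$ is the Clarke subdifferential \cite{Clarke}. Let $T_n(r,\eps)$ be the least number of oracle calls with which some randomized algorithm outputs such a point with probability at least $2/3$, for every admissible function and oracle. We ask how this \emph{raw sample complexity} grows as $r$ and $\eps$ decrease with $n$ fixed.

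\subsection{Related Work}

Our starting point is the stochastic direct search of Palmieri, Rinaldi and Shashaani \cite{PRS}. For $p\in(1,2]$, they bound the expected number of tested points by $\mathcal O(\eps^{1-n}\max\{r^{-p},\eps^{-p/(p-1)}\})$. Each tested point requires a batch of samples, which this count leaves out. They also ask whether the dependence on $n$ in the exponent can be improved.

Randomized smoothing \cite{LZJ,KS}, combined with the online-to-nonconvex conversion \cite{CMO}, avoids that dependence. Chayti, El Bakkali and Saadi \cite{CES} analyze this combination under independent noise. Their oracle returns noisy comparisons, and the same variance calculation applies to noisy values. When noise dominates, they obtain the upper bound $\mathcal O(n^2\sigma^2\Gamma(r\eps)^{-3})$ and the lower bound $\Omega(n^2\sigma^2(r\eps)^{-2})$, and leave the factor $\Gamma/(r\eps)$ open. This factor is the number of descent steps. The question is thus whether the price of an accurate test must be paid at every step or essentially once. For smooth objectives, paying it at every step gives the rate $\widetilde{\mathcal O}(\eps^{-6})$ of trust-region methods without common random numbers \cite{HSP}.

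Recent lower bounds for stationarity treat gradient oracles in growing dimension \cite{Kornowski}, and the joint dependence on dimension and accuracy for zeroth-order oracles \cite{XY,ZW}. With exact oracles, low dimension is known to help for smooth functions \cite{Vavasis,BM,HZ} and for Lipschitz functions \cite{DDLPY}. The preprints \cite{Fixed1,Fixed2} concern the optimality of gradient descent in fixed dimension.

We use several ideas from this literature. Starting a local search at the best of many random vertices is due to Aldous \cite{Aldous}. Localization by a distance penalty comes from Ekeland's principle \cite{Ekeland}, and is close to the trapping arguments of \cite{BM,HZ}. Lower bounds through a hidden descending path go back to \cite{Aldous,Vavasis}, and resampling the tail of the path is used by Aaronson \cite{Aaronson}.

\subsection{Contributions}

The following theorem collects our results. A tilde hides powers of $\log(1/(r\eps))$.

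\begin{theorem}\label{thm:main}
Fix $n$ and $L,\Gamma,\sigma>0$. The following bounds hold uniformly for $r\in(0,1]$ and sufficiently small $\eps$.
\begin{enumerate}
\item[(a)] If $n\le4$, then $\Omega((r\eps)^{-2})\le T_n(r,\eps)\le(r\eps)^{-2-o(1)}$. For $n\le3$ the upper bound is $\widetilde{\mathcal O}((r\eps)^{-2})$.
\item[(b)] If $n\ge5$, then
\[
T_n(r,\eps)=\Omega\bigl((r\eps)^{-2}\eps^{-\alpha_n}\bigr),
\qquad
\alpha_n:=1-\frac2n-\frac2{n-1}\ge\frac1{10}.
\]
Moreover, $T_5(r,\eps)=\widetilde{\mathcal O}((r\eps)^{-5/2})$.
\item[(c)] If $q\ge1$ is an integer and $n\ge6q+19$, then
\[
\widetilde\Omega\Bigl(\min\Bigl\{\frac1{r\eps},\eps^{-\frac{q+1}2}\Bigr\}\Bigr)
\le(r\eps)^2\,T_n(r,\eps)\le
\widetilde{\mathcal O}\Bigl(\min\Bigl\{\frac1{r\eps},\eps^{-\frac n3}\Bigr\}\Bigr).
\]
In particular, $T_n(r,\eps)=\widetilde\Theta((r\eps)^{-3})$ whenever $r\ge\eps^{(q-1)/2}$.
\end{enumerate}
\end{theorem}

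For noisy values, the factor left open in \cite{CES} is therefore essentially absent up to dimension four, while a power of $1/\eps$ appears from dimension five on. In the range given in (c), the whole factor is necessary up to logarithms. Part (c) also addresses the question of \cite{PRS} at the level of raw samples. For $n\ge25$, a sample bound that depends on the radius as $\widetilde{\mathcal O}(r^{-2})$ exists, and every such bound must contain a factor $\eps^{-\Omega(n)}$.

Two constructions are new. The algorithm alternates random sampling with the exhaustive exploration of a small sublevel set, both at low accuracy, and calls a more accurate level only twice. The hard functions surround a hidden path with a hierarchy of shallow valleys. These prevent the path from becoming easy to follow as it gets deeper.

Our constants depend on $n$, some of them exponentially or worse. We do not determine the exact exponent for $5\le n\le24$.

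\subsection{Paper Structure}

The method is described in Section~\ref{sec:algo}, and Section~\ref{sec:ass} contains the assumptions and two preliminary lemmas. Sections~\ref{sec:conv} and~\ref{sec:lower} prove the upper and lower bounds, which together give Theorem~\ref{thm:main}. Section~\ref{sec:concl} lists open questions. The preliminary lemmas are proved in the appendices.

\section{Algorithm: Direct Search with Flooding}\label{sec:algo}

The method works on a lattice with stepsize $\Delta:=r/(4\sqrt n)$. Fix a $C^\infty$ probability density $\psi$ supported in the ball of radius $1/2$ about the origin. For $z\in\Z^n$ put $Q_z:=\Delta(z+[-\frac12,\frac12]^n)$, and define
\[
f_r(x):=\int f(x+ru)\psi(u)\,du,
\qquad
F(z):=\frac1{\eps\Delta}\min_{x\in Q_z}f_r(x).
\]
Two lattice points are \emph{neighbors} if $\|z-z'\|_\infty=1$. The subroutines act on a known set $\Omega\subseteq\Z^n$ and on a function $G$ equal to $F$ plus a known function. An \emph{estimate to accuracy $a$} is a random number $\tilde G(z)$ which is within $a$ of $G(z)$ with probability at least $1-\delta$. Its cost is given in Lemma~\ref{lem:est}. We use two elementary operations.

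\begin{itemize}
\item $\textsc{Poll}(G,\Omega,z)$ estimates $G$ to accuracy $1/16$ at $z$ and at its neighbors in $\Omega$. It returns a neighbor $z'$ with $\tilde G(z')\le\tilde G(z)-3/8$. If there is none, the whole method \emph{halts} with output $\Delta z$.
\item $\textsc{Select}(G,z,A,a)$ estimates $G$ to accuracy $a$ at $z$ and on the finite set $A$. It returns a point of $A$ with the least estimate if that estimate is at most $\tilde G(z)-2a$. Otherwise it returns $z$.
\end{itemize}

The parameters are heights $1\le k_0<k_1<\dots<k_J$ and $\delta\in(0,1/3)$. Put $\lambda:=1/(2J)$. The method, called DSF, is the call $\textsc{Descend}_J(F,\Z^n,0)$ of Algorithm~\ref{alg:descend}. The task of level $j$ is to lower $G$ by $k_j$ or to halt at a stationary point.

\begin{algorithm}[ht]
\caption{$\textsc{Descend}_j(G,\Omega,x)$}\label{alg:descend}
\begin{algorithmic}[1]
\If{$j=0$}
\State Repeat $x\gets\textsc{Poll}(G,\Omega,x)$ a total of $\lceil4k_0\rceil$ times, and \Return $x$
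\EndIf
\State $a\gets k_{j-1}/10$, \ $G'\gets G+\lambda\|\cdot-x\|_\infty$, \ $V\gets\{z\in\Omega:\|z-x\|_\infty\le k_j/\lambda\}$
\State Let $A$ consist of $\lceil\sqrt{|V|}\log(1/\delta)\rceil$ independent uniform points of $V$
\State $y\gets\textsc{Select}(G',x,A,a)$
\State $u\gets\textsc{Descend}_{j-1}(G',\Omega,y)$
\State Estimate $G'(u)$ to accuracy $a$, mark $u$, and set $\Omega'\gets\{u\}$
\While{$\Omega'\subseteq V$ and some unmarked $z\in\Omega$ has a neighbor in $\Omega'$}
\State \textbf{if} $|\Omega'|>\sqrt{|V|}$ \textbf{then abort}
\State Mark $z$ and estimate $G'(z)$ to accuracy $a$
\State \textbf{if} $\tilde G'(z)\le\tilde G'(u)+2a$ \textbf{then} add $z$ to $\Omega'$
\EndWhile
\State \textbf{if} $\Omega'$ has a point outside $V$ \textbf{then} \Return that point
\State $v\gets\textsc{Select}(G',u,\Omega',a)$
\State Run $\textsc{Descend}_{j-1}(G',\Omega',v)$, and \textbf{abort} if it returns
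\end{algorithmic}
\end{algorithm}

Marks are local to each call. We refer to the while loop as \emph{flooding}.

\begin{remark}[Role of dimension four]
A call at height $k$ estimates about $\sqrt{|V|}\approx k^{n/2}$ values. An estimate to accuracy close to $k$ is about $k^2$ times cheaper than one to unit accuracy. The two powers balance at $n=4$.
\end{remark}

\section{Assumptions and Preliminaries}\label{sec:ass}

From now on, $c$ and $C$ denote positive constants that depend only on $n$.

\begin{assumption}[Objective]\label{ass:f}
The function $f$ is $L$-Lipschitz on $\R^n$, and $f(0)-\inf f\le\Gamma$.
\end{assumption}

\begin{assumption}[Oracle]\label{ass:o}
Conditionally on the past and on the randomness of the algorithm, a sample at $x$ has mean $f(x)$ and variance at most $\sigma^2$.
\end{assumption}

We suppose that $\eps\le L$, since otherwise every point is stationary. Set
\[
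\kappa:=\frac L\eps,\qquad M:=3+\frac{\sigma+Lr+\Gamma}{r\eps},\qquad N:=4\sqrt n\,M.
\]
Call $z\in\Z^n$ \emph{terminal} if $\Delta z$ is $(r,\eps)$-Goldstein stationary. The next two lemmas reduce \eqref{eq:prob} to a noisy local search on a graph of degree $3^n-1$.

\begin{lemma}[Lattice descent]\label{lem:lattice}
Under Assumption~\ref{ass:f}, every nonterminal $z$ has a neighbor $z'$ with $F(z')\le F(z)-1$. Moreover, $F(0)-\inf F<N$, and $F$ is $\kappa\sqrt n$-Lipschitz with respect to $\|\cdot\|_\infty$.
\end{lemma}

\begin{lemma}[Cost of an estimate]\label{lem:est}
Let Assumptions~\ref{ass:f} and~\ref{ass:o} hold, and let $0<a\le N$. With at most $C(M/a)^2\log(1/\delta)$ samples one can compute a number which, conditionally on the past, is within $a$ of $F(z)$ with probability at least $1-\delta$.
\end{lemma}

\section{Main Convergence Result}\label{sec:conv}

Call a run \emph{good} if every estimate has its stated accuracy and, for every sampled set $A$,
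\begin{equation}\label{eq:quantile}
\bigl|\{z\in V:G'(z)<\min\nolimits_AG'\}\bigr|\le\sqrt{|V|}.
\end{equation}
Condition \eqref{eq:quantile} holds as soon as $A$ contains one of the $\lceil\sqrt{|V|}\rceil$ lowest points of $V$. It therefore fails with conditional probability at most $\delta$.

\begin{definition}
A triple $(G,\Omega,x)$ with $x\in\Omega$ has \emph{slope $\mu$} if every nonterminal $z\in\Omega$ with $G(z)\le G(x)$ has a neighbor $z'\in\Omega$ with $G(z')\le G(z)-\mu$.
\end{definition}

The slope is preserved when $x$ is replaced by a point of $\Omega$ whose value is no larger.

\begin{lemma}[Elementary operations]\label{lem:elem}
On a good run the following hold.
\begin{enumerate}
\item[(i)] If $(G,\Omega,z)$ has slope $1/2$, then $\textsc{Poll}(G,\Omega,z)$ halts at a terminal point or lowers $G$ by at least $1/4$.
\item[(ii)] The point $y=\textsc{Select}(G,z,A,a)$ satisfies $G(y)\le G(z)$ and $G(y)\le\min_AG+4a$.
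\end{enumerate}
\end{lemma}

\begin{proof}
In (i), differences are estimated to within $1/8$. A returned neighbor thus gains at least $1/4$. If none is returned, every neighbor in $\Omega$ has value above $G(z)-1/2$, so $z$ is terminal.

In (ii), differences are estimated to within $2a$. If the test succeeds, then $G(y)\le G(z)$ and $G(y)\le\min_AG+2a$. If it fails, then $y=z$ and $G>G(z)-4a$ on $A$.
\end{proof}

\begin{lemma}[Descent at level $j$]\label{lem:descend}
Let $(G,\Omega,x)$ have slope $\frac12+j\lambda$. On a good run, $\textsc{Descend}_j(G,\Omega,x)$ either halts at a terminal point or returns $x^+\in\Omega$ with $G(x^+)\le G(x)-k_j$.
\end{lemma}

\begin{proof}
The case $j=0$ follows from Lemma~\ref{lem:elem}(i). Let $j\ge1$, assume the claim for $j-1$, and put $\mu:=\frac12+(j-1)\lambda$.

\smallskip\noindent\textbf{Step 1: Entering a small sublevel set.}
We have $G\le G'$ and $G(x)=G'(x)$, and the penalty changes by at most $\lambda$ between neighbors. Hence $(G',\Omega,x)$ has slope $\mu$. By Lemma~\ref{lem:elem}(ii),
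\[
G'(y)\le G(x),\qquad G'(y)\le\min\nolimits_AG'+4a.
\]
The induction hypothesis applies to the first recursive call. Unless that call halts at a terminal point, $G'(u)\le G'(y)-10a$.

\smallskip\noindent\textbf{Step 2: Flooding.}
Every $z\in\Omega'$ satisfies
\[
G'(z)\le G'(u)+4a\le G'(y)-6a<\min\{G(x),\min\nolimits_AG'\}.
\]
By \eqref{eq:quantile}, the loop does not abort. If some $z\in\Omega'$ lies outside $V$, then $G(z)\le G'(z)-k_j\le G(x)-k_j$, as required. Otherwise the loop has examined every neighbor of $\Omega'$ in $\Omega$. Consequently,
\begin{equation}\label{eq:closed}
z\in\Omega\text{ has a neighbor in }\Omega'\text{ and }G'(z)\le G'(u)
\quad\Longrightarrow\quad z\in\Omega'.
\end{equation}

\smallskip\noindent\textbf{Step 3: Termination in the flooded set.}
We have $G'(v)\le G'(u)\le G'(x)$, so \eqref{eq:closed} shows that $(G',\Omega',v)$ has slope $\mu$. Also $G'(v)\le\min_{\Omega'}G'+4a$, so no point of $\Omega'$ lies $k_{j-1}=10a$ below $v$. By induction, the second recursive call halts at a terminal point.
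\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumptions~\ref{ass:f} and~\ref{ass:o},
\[
T_n(r,\eps)\le CM^2(\log M)^C\cdot
\begin{cases}
1,&n\le3,\\
\exp(C\sqrt{\log M}),&n=4,\\
\sqrt M,&n=5,\\
\min\{M,\kappa^{n/3}\},&\text{every }n.
\end{cases}
\]
The first three bounds are attained by DSF.
\end{theorem}

\begin{proof}
\textbf{Step 1: Cost of DSF.}
Choose the heights
\[
k_j=2^{(4/3)^j}\ (n\le3),\qquad
k_j=2^{j\lceil\sqrt{\log_2N}\rceil}\ (n=4),\qquad
k_j=4^j\ (n=5),
\]
and let $J$ be the first index with $k_J\ge N$. By Lemma~\ref{lem:lattice}, $(F,\Z^n,0)$ has slope $1=\frac12+J\lambda$, and $F$ cannot be lowered by $k_J$. By Lemma~\ref{lem:descend}, a good run halts at a terminal point.

On every run, good or not, there are at most $2^{J-j}$ calls at level $j$. Apart from its recursive calls, a call at level $j\ge1$ makes at most $C(Jk_j)^{n/2}\log(1/\delta)$ estimates, all to accuracy $k_{j-1}/10\le N$. A call at level $0$ makes at most $C$ estimates, to accuracy $1/16$. There are thus at most $M^C\log(1/\delta)$ estimates and sampled sets in total. If $\delta$ is a sufficiently large negative power of $M$, the run is good with probability at least $2/3$. Since $J\le C\log M$, Lemma~\ref{lem:est} bounds the number of samples by
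\[
CM^2(\log M)^C\Bigl(2^J+\sum_{j=1}^J2^{J-j}\frac{k_j^{n/2}}{k_{j-1}^2}\Bigr).
\]
For $n\le3$, each fraction is at most $1$ and $2^J\le C(\log M)^C$. For $n=4$, each fraction and $2^J$ are at most $\exp(C\sqrt{\log M})$. For $n=5$, each summand equals $16\cdot2^J\le32\sqrt N$.

\smallskip\noindent\textbf{Step 2: The bound for every $n$.}
Put $J:=\lceil\log_2N\rceil$, $\lambda:=1/(2J)$ and $\Lambda:=\kappa\sqrt n+1$. We maintain $(G,x,k)$ with $G(x)-\inf G\le k$, starting from $(F,0,N)$. While $k>\kappa^{n/3}$, we perform the following round, which halves $k$. There are at most $J$ rounds.

Let $G':=G+\lambda\|\cdot-x\|_\infty$. This function is $\Lambda$-Lipschitz, and attains its minimum in the box of radius $k/\lambda$ about $x$. The mesh $x+\lceil k/(8\Lambda)\rceil\Z^n$ has at most $(16\Lambda/\lambda+1)^n$ points in the box. Rounding a minimizer toward $x$ shows that one of these has value at most $\min G'+k/8$. Estimate them all to accuracy $k/8$, and let $x'$ have the least estimate. Then $G'(x')-\min G'\le k/2$, and we pass to $(G',x',k/2)$. The round costs at most
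\[
C(\kappa J)^n(M/k)^2\log(1/\delta)\le CJ^nM^2\kappa^{n/3}\log(1/\delta)
\]
samples, and no round takes place unless $\kappa^{n/3}<N$.

At the end $k\le\min\{N,\kappa^{n/3}\}$, and $(G,\Z^n,x)$ has slope $1-J\lambda=1/2$. By Lemma~\ref{lem:elem}(i), repeated polling halts at a terminal point within $4k+1$ polls. Each poll costs $CM^2\log(1/\delta)$ samples. Choosing $\delta$ as in Step 1 completes the proof.
\end{proof}

\begin{remark}[Smooth objectives]
If $f$ also has an $L_1$-Lipschitz gradient, an $(\eps,\eps)$-Goldstein stationary point satisfies $\|\nabla f\|\le(1+L_1)\eps$. For $n\le4$, DSF therefore reaches gradient norm $\mathcal O(\eps)$ with $\eps^{-4-o(1)}$ samples, compared with the rate $\widetilde{\mathcal O}(\eps^{-6})$ of \cite{HSP}.
\end{remark}

\section{Complexity Lower Bounds for Goldstein Stationarity}\label{sec:lower}

In this section the oracle adds independent $\mathcal N(0,\sigma^2)$ noise to each value. For integers $q\ge1$ put
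\[
H_q:=\min\Bigl\{\frac\Gamma{r\eps},\ \kappa^{(q+1)/2}\Bigr\}.
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose that $H_1\ge C$. Consider a randomized algorithm that makes at most $T$ calls and, for every $f$ satisfying Assumption~\ref{ass:f}, outputs an $(r,\eps)$-Goldstein stationary point with probability at least $2/3$. Then
\[
T\ge\frac{c\,\sigma^2}{(r\eps)^2}\cdot
\begin{cases}
1,&\text{every }n,\\
H_1^{\alpha_n},&n\ge5,\\
H_q/(\log H_q)^{q+1},&n\ge6q+19.
\end{cases}
\]
\end{theorem}

We first isolate the statistical argument. In its applications, $\G_i$ describes a hidden path up to its $i$-th stage. An algorithm with few samples must neglect some stage, and then it loses the path there.

\begin{lemma}[A neglected stage]\label{lem:info}
Let a function $g$ on $\R^n$ and a set $E\subseteq\R^n$ depend measurably on finitely many independent random parameters. Let each of the $\sigma$-algebras $\G_1,\dots,\G_K$ be generated by some of these parameters. Suppose that there are deterministic measurable functions $W_i$ and a constant $W$ such that, for all $x$ and $i$,
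\begin{equation}\label{eq:hard}
\Var(g(x)\mid\G_i)\le W_i(x),\qquad
\sum_{i=1}^KW_i(x)\le W,\qquad
\Pb(x\in E\mid\G_i)\le\frac1{10}.
\end{equation}
If an algorithm observes at most $T$ values of $g$ with independent $\mathcal N(0,\tau^2)$ noise and outputs a point of $E$ with probability at least $2/3$, then $T\ge\tau^2K/(40W)$.
\end{lemma}

\begin{proof}
Suppose that $T<\tau^2K/(40W)$. Let $Z_i$ be the sum of $W_i$ over the queries. Since $\sum_iZ_i\le TW$, some $i$ has $\EE Z_i\le\tau^2/40$. Modify the algorithm so that it gives up just before any query that would raise this sum above $\tau^2/4$. By Markov's inequality, it still succeeds with probability at least $2/3-1/10$.

Let $P$ be the joint law of the parameters, the seed and the transcript of the modified algorithm. Let $Q$ be the same law when the oracle uses $\bar g(x):=\EE[g(x)\mid\G_i]$ in place of $g(x)$. Under $Q$, the queries $X_m$ and the output are conditionally independent of $(g,E)$ given $\G_i$. Hence $Q(\text{output}\in E)\le1/10$, and the chain rule for relative entropy gives
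\[
\mathrm{KL}(Q\|P)=\frac1{2\tau^2}\EE_Q\sum_m\bigl(g(X_m)-\bar g(X_m)\bigr)^2
\le\frac1{2\tau^2}\EE_Q\sum_mW_i(X_m)\le\frac18.
\]
By Pinsker's inequality, $P(\text{output}\in E)\le1/10+1/4<2/3-1/10$, a contradiction.
\end{proof}

We next describe the hard functions. Write $x=(t,y)\in\R\times\R^{n-1}$, and set $[u]_a^b:=\min\{b,\max\{a,u\}\}$ and $\chi(u):=[2-u]_0^1$. Fix an integer $H\ge1$. A \emph{path} is a piecewise affine map $p:\R\to\R^{n-1}$ that is $1$-Lipschitz for $\|\cdot\|_\infty$, vanishes for $t\le0$ and is constant for $t\ge H$. Put $d_p(x):=\|y-p(t)\|_\infty$.

\begin{definition}[Cover]
A \emph{cover} $b$ consists of integers $0\le s_b<e_b\le H$ and widths $\rho_1,\dots,\rho_{n-1}>0$ such that $|p_l(t)-p_l(s_b)|\le\rho_l$ for all $l$ and all $t\in[s_b,e_b]$. We set
\[
d_b(x):=\max\Bigl\{2(t-e_b),\ \max_l\bigl(|y_l-p_l(s_b)|-\min\{t-s_b,\rho_l\}\bigr)\Bigr\}.
\]
\end{definition}

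The function $d_b$ depends on the path only through $p(s_b)$. The triangle inequality gives
\begin{equation}\label{eq:cover}
d_b\ge d_p\quad\text{if }t\le s_b,
\qquad
d_b\le d_p\quad\text{if }s_b\le t\le e_b.
\end{equation}
To each \emph{layer} $k\in\{0,\dots,H-1\}$ we assign a finite set $\mathcal C_k$ of covers with $s_b\ge k+1$. Given $\beta\in[0,1]$, define
\begin{align}
D_k(x)&:=\min\Bigl\{d_p(x),\min_{b\in\mathcal C_k}d_b(x)\Bigr\}-\beta\bigl(\min\{t,H\}-k-1\bigr)_+,\label{eq:Dk}\\
g(x)&:=|t|+\bigl(\|y\|_\infty-t_+-1\bigr)_++[d_p(x)]_{1/2}^4-2\sum_{k=0}^{H-1}[t-k]_0^1\,\chi(D_k(x)).\label{eq:g}
\end{align}
We call the second and third terms of $g$ the \emph{outer wall} and the \emph{collar}, and the term subtracted in \eqref{eq:Dk} the \emph{offset}.

Each layer deepens a trench around the path by $2$. During the time interval of a cover, the layers assigned to it widen into a valley whose shape does not depend on how the path continues. The offsets spread out the walls of different layers, which lowers the Lipschitz constant.

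\begin{lemma}[No spurious stationary points]\label{lem:geom}
The function \eqref{eq:g} satisfies $g(0)-\inf g\le H$. All its $(\frac18,\frac1{2\sqrt n})$-Goldstein stationary points lie in
\[
E:=\{(t,y):\|y-p(H)\|_\infty\le1\}.
\]
Almost everywhere, $\|\nabla g(x)\|\le C(1+\nu(x))$, where $\nu(x)$ is the number of layers $k<t$ with $1<D_k(x)<2$.
\end{lemma}

\begin{proof}
We have $g(0)=\frac12$ and $g\ge|t|+\frac12-2[t]_0^H\ge\frac12-H$.

\smallskip\noindent\textbf{Step 1: Form of the gradient.}
The function $g$ is continuous and piecewise affine. We work off a finite union of hyperplanes, so that every maximum and minimum agrees locally with one of its arguments. Let $\mathbf e_0$ be the unit vector of the $t$-axis, and $\mathbf e_l$ that of the $y_l$-axis. A \emph{side vector} at $x$ is a vector
\[
\theta\,\mathbf e_0+\operatorname{sign}(y_l-p_l(t))\,\mathbf e_l
\qquad\text{with }|\theta|\le2\text{ and }|y_l-p_l(t)|>\tfrac12.
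\]
The gradient of the collar is a side vector when $\frac12<d_p<4$, and is zero otherwise. Since $\|p(t)\|_\infty\le t_+$, the gradient of the outer wall is also a side vector or zero, and it is zero when $d_p<1$.

Suppose that $1<D_k<2$. By \eqref{eq:cover}, covers with $s_b\ge t$ can be ignored in \eqref{eq:Dk}. If the active term is $d_p$, then $\nabla D_k$ is a side vector. If it is $2(t-e_b)$, then $\nabla D_k$ is a positive multiple of $\mathbf e_0$. Otherwise, for some $b$ and $l$,
\[
|y_l-p_l(s_b)|=\min\{t-s_b,\rho_l\}+d_b,\qquad d_b>1,
\]
while
\[
|p_l(t)-p_l(s_b)|\le\min\{t-s_b,\rho_l\}+(t-e_b)_+\le\min\{t-s_b,\rho_l\}+d_b/2.
\]
Thus $y_l-p_l(t)$ has the sign of $y_l-p_l(s_b)$ and modulus above $\frac12$, and $\nabla D_k$ is again a side vector.

For $k<t<k+1$ we have $D_k=d_p$. It follows that
\[
\nabla g=\gamma\,\mathbf e_0+w,
\qquad
\gamma:=\operatorname{sign}(t)-2\cdot\mathbf 1_{\{0<t<H\}}\chi(d_p),
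\]
where $w$ is a nonnegative combination of side vectors and $\mathbf e_0$. At most $2+\nu(x)$ terms contribute to $w$, each of bounded norm. This proves the gradient bound.

\smallskip\noindent\textbf{Step 2: A common descent direction.}
Fix $x^0=(t^0,y^0)\notin E$. On an open ball about $x^0$ of radius slightly above $\frac18$, the quantities $d_p$ and $y_l-p_l(t)$ differ from their values at $x^0$ by less than $\frac14$. Let $\xi_l:=\operatorname{sign}(y_l^0-p_l(t^0))$ and $v:=(v_0,-2\xi)$, with $v_0\in\{-1,0,1\}$. Every side vector at a point of the ball has inner product $\theta v_0-2\le0$ with $v$. We choose $v_0$ in three cases.
\begin{itemize}
\item If $d_p(x^0)\le\frac34$, then $|t^0-H|>\frac14$, because $x^0\notin E$. On the ball $d_p<1$, so only the collar contributes to $w$, and $\gamma=\operatorname{sign}(t^0-H)$. Take $v_0=-\gamma$.
\item If $d_p(x^0)>3$ and $t^0>\frac12$, then $\gamma=1$ on the ball. Take $v_0=-1$.
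\item Otherwise, each point of the ball has $d_p>\frac12$, and has $d_p<4$ or $t<1$. If $d_p\ge4$ and $t<1$, then $\|y\|_\infty>t_++1$. So the collar or the outer wall contributes a side vector with coefficient $1$. Take $v_0=0$.
\end{itemize}
In each case $\langle\nabla g,v\rangle\le-1$ almost everywhere on the ball. The same inequality then holds for all elements of $\partial_{1/8}g(x^0)$. Since $\|v\|<2\sqrt n$, these elements have norm above $1/(2\sqrt n)$.
\end{proof}

To bound conditional variances we use the following observation. If $g(x)$ differs from a $\G_i$-measurable quantity by at most $B$, and equals it outside an event of conditional probability at most $\pi$, then $\Var(g(x)\mid\G_i)\le B^2\pi$. A single scale of covers already separates dimension five from dimension four.

\begin{proposition}[One scale]\label{prop:one}
Let $n\ge5$ and $H_*\ge C$. There is a random $CH_*$-Lipschitz function of the form \eqref{eq:g}, with $H\le H_*$, that satisfies \eqref{eq:hard} for the set $E$ of Lemma~\ref{lem:geom}, with $K/W\ge cH_*^{\alpha_n}$.
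\end{proposition}

\begin{proof}
Put
\[
\ell:=\lceil H_*^{2/(n-1)}\rceil,\quad R:=\lceil\ell H_*^{2/n}\rceil,\quad K:=\lfloor H_*/(2R)\rfloor,\quad H:=2RK.
\]
Then $K\ge cH_*^{\alpha_n}$, and
\begin{equation}\label{eq:balance}
H^2\ell^{1-n}\le1,\qquad H^2(\ell/R)^n\le1.
\end{equation}
For $i=1,\dots,K$, draw independently a uniform integer $s_i\in[2R(i-1),2R(i-1)+R)$ and a uniform vector $v_i\in[-1,1]^{n-1}$. Let
\[
p(t):=\sum_{i=1}^Kv_i\,[t-s_i]_0^R.
\]
The cover $b_i$ has interval $[s_i,s_i+\ell]$ and all widths equal to $\ell$. It is assigned to all layers $k<s_i$. Take $\beta=0$. The Lipschitz bound follows from $\nu\le H$.

Let $\G_i$ be generated by $s_1,\dots,s_i$ and $v_1,\dots,v_{i-1}$. Since $p(H)$ contains the independent summand $Rv_K$, we have $\Pb(x\in E\mid\G_i)\le R^{1-n}\le1/10$.

Fix $x=(t,y)$ and put $j:=\bigl[\lceil t/(2R)\rceil\bigr]_1^K$. We show that one may take $W_i(x)=C(1+j-i)^{-2}$ for $i\le j$, and $W_i(x)=0$ for $i>j$. This gives $W\le C$.

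\smallskip\noindent\emph{Case $t\le s_i$.}
By \eqref{eq:cover}, $g(x)$ is $\G_i$-measurable. This case includes every $i>j$.

\smallskip\noindent\emph{Case $s_i<t\le s_i+\ell$.}
Here $j=i$. By \eqref{eq:cover}, the layers $k<s_i$ are $\G_i$-measurable at $x$, and the others have $D_k=d_p$. Unless $d_p<4$, the latter layers vanish and the collar equals $4$. With $u:=t-s_i$, the variance is therefore at most
\[
(2u+4)^2\min\{1,(4/u)^{n-1}\}\le C.
\]

\smallskip\noindent\emph{Case $t>s_i+\ell$.}
Delete $d_p$ and the covers $b_m$ with $m>i$ from the minima in \eqref{eq:Dk}, reading an empty minimum as $+\infty$, and replace the collar by $4$. The resulting value is $\G_i$-measurable and within $2H+4$ of $g(x)$. It equals $g(x)$ unless $d_p<4$, or $d_{b_m}<2$ for some $m>i$.

A sum of $m$ independent uniform variables on $[-1,1]$ has density at most $C/\sqrt m$. Given the starting times, $p(t)$ contains $v_i$ with coefficient at least $\ell$, and contains $R(v_i+\dots+v_{j-1})$ if $j>i$. Hence
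\[
\Pb(d_p<4\mid\G_i)\le C\ell^{1-n}(1+j-i)^{-(n-1)/2}.
\]
The event $d_{b_m}<2$ forces $-2<t-s_m<\ell+1$ and $\|y-p(s_m)\|_\infty<\ell+2$. The first condition requires $|m-j|\le1$, and has probability at most $C\ell/R$. It is independent of $p(s_m)=R(v_1+\dots+v_{m-1})$. Thus
\[
\Pb(d_{b_m}<2\mid\G_i)\le C(\ell/R)^n(m-i)^{-(n-1)/2}.
\]
Here $m-i\ge(1+j-i)/3$ and $(n-1)/2\ge2$, so \eqref{eq:balance} gives the claim.
\end{proof}

In this construction, each stage uses up a height of order $R$. To obtain nearly one stage per unit of height, we nest the covers. Each cover is wide in one group of coordinates and thin in the other. Its position in the thin coordinates is drawn under the preceding cover.

\begin{proposition}[Nested scales]\label{prop:many}
Let $n\ge6q+19$, and let $H\ge C$ be a power of two. There is a random $CH^{2/(q+1)}$-Lipschitz function of the form \eqref{eq:g} that satisfies \eqref{eq:hard} for the set $E$ of Lemma~\ref{lem:geom}, with $K/W\ge cH/(\log H)^{q+1}$.
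\end{proposition}

\begin{proof}
\textbf{Step 1: Scales.}
Split the coordinates of $y$ into two groups, each of size at least $d:=3q+9$. Define
\[
h_{-1}:=1,\qquad h_0:=4,\qquad h_{j+1}:=\min\bigl\{H,\ h_j2^{\lceil(\log_2h_j)/q\rceil}\bigr\},
\]
and let $J$ be the first index with $h_J=H$. For $0\le j<J$ we have
\[
h_{j-1}\le h_j^{q/(q+1)},\qquad h_{j-1}+2\le h_j,\qquad 2h_j\le h_{j+1}\le2h_j^{(q+1)/q}.
\]
Since $d\ge3(q+1)^2/q$, it follows that
\begin{equation}\label{eq:scales}
h_{j+1}^3\,(h_{j-1}/h_j)^d\le8\qquad(0\le j<J).
\end{equation}
Also $\log_2H\ge(1+1/q)^{J-1}\ge2^{(J-1)/q}$, so $2^J\le2(\log_2H)^q$.

Set $\beta:=\min_{0\le j<J}h_{j-1}/h_{j+1}$. We have $h_1\le16$, and $h_{j+1}\le8h_{j-1}^{(q+1)^2/q^2}$ for $j\ge1$. Therefore
\begin{equation}\label{eq:beta}
1/\beta\le16\,H^{(2q+1)/(q+1)^2}.
\end{equation}

\smallskip\noindent\textbf{Step 2: Path and covers.}
A \emph{block} of level $j$ is an interval $b=[s_b,e_b]$ of length $h_j$, generated as follows. The root $[0,H]$ has level $J$. The first half of a block of level $j\ge1$ is divided into consecutive blocks of level $j-1$, its \emph{children}. The blocks of level $0$ are the \emph{leaves}, and their number is $K=H/(4\cdot2^J)$.

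Each block has one \emph{active} group of coordinates, and the other group is \emph{frozen}. The active group alternates between consecutive children of a block, and is otherwise fixed arbitrarily. For a block $b$ of level $j$, draw an independent vector $\omega_b$, indexed by its active group and uniform on the cube with sides $[-h_j/8,h_j/8]$.

Start from $p(0)=0$. For a block $b$ with parent $P$, let
\[
p(e_b):=\begin{cases}p(s_P)+\omega_b&\text{in the active coordinates of }b,\\ p(s_b)&\text{in the frozen coordinates of }b,\end{cases}
\]
where $s_P:=0$ if $b$ is the root. Let $p$ be constant on the first half of each leaf, and affine on the second half of every block. This defines $p$ on $[0,H]$.

If $b$ has level $j$, then $p(s_b)$ and $p(e_b)$ are within $h_j/8$ of $p(s_P)$. The value at the midpoint of $b$ is within $h_{j-1}/8$ of $p(s_b)$. The displacement over the second half is thus at most $3h_j/8$, so $p$ is $1$-Lipschitz. On the first half of $b$, the path stays within $h_{j-1}/8+h_{j-1}/2$ of $p(s_b)$. Hence, throughout $b$,
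\begin{equation}\label{eq:frozen}
|p_l(t)-p_l(s_b)|\le h_{j-1}\qquad\text{for every frozen coordinate }l.
\end{equation}
We may therefore regard each block $b$ of level $j<J$ as a cover, with width $h_j$ in its active coordinates and $h_{j-1}$ in its frozen ones. Assign it to the layers $k$ with $s_P\le k<s_b$. This defines $g$.

\smallskip\noindent\textbf{Step 3: Lipschitz constant.}
Suppose that $1<D_k(x)<2$, and that the minimum in \eqref{eq:Dk} is attained by a cover $b$ of level $j$ with $s_b<t$. Then
\[
2(t-e_b)<2+\beta(t-s_P)\le2+h_{j-1}+(t-e_b)_+,
\]
so $t<e_b+h_j$. For a given $x$, this leaves at most two covers of each level. The minimum thus takes one of at most $2J+1$ values, including $d_p(x)$. For each value, at most $1/\beta+2$ layers $k<t$ have an offset that puts $D_k$ in $(1,2)$. Hence $\nu(x)\le CJ/\beta$. This is at most $CH^{2/(q+1)}$ by \eqref{eq:beta}, because $(2q+1)/(q+1)^2<2/(q+1)$ and $J\le\log_2H$.

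\smallskip\noindent\textbf{Step 4: Conditional variances.}
Let the $i$-th leaf start at time $s$, and let $b_0\subset b_1\subset\dots\subset b_J$ be this leaf and its ancestors. Let $\G_i$ be generated by the $\omega_b$ with $e_b\le s$. It determines the path up to time $s$, and all covers that start no later than $s$. The vector of the root is independent of $\G_i$, so $\Pb(x\in E\mid\G_i)\le(8/H)^d\le1/10$. For $t\le s$, the value $g(x)$ is $\G_i$-measurable.

We first observe that
\begin{equation}\label{eq:old}
\text{if }t\in b_m,\text{ then each layer }k<s_{b_m}\text{ is }\G_i\text{-measurable at }x.
\end{equation}
Indeed, such a layer is assigned to some $b_{m'}$ with $m\le m'<J$, and $t\in b_{m'}$. By \eqref{eq:cover}, we can delete from \eqref{eq:Dk} the term $d_p$ and all covers that start at or after $t$. No proper descendant of $b_m$ is assigned to $k$. The remaining covers therefore start no later than $s_{b_m}\le s$.

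For $s<t\le e_{b_0}$, \eqref{eq:old} bounds the variance by $(2h_0+4)^2=144$. For $0\le j<J$, we claim that
\begin{equation}\label{eq:var}
\Var(g(x)\mid\G_i)\le Ch_{j+1}^2(h_{j-1}/h_j)^d
\qquad\text{if }e_{b_j}<t\le e_{b_{j+1}}.
\end{equation}
Write $P:=b_{j+1}$ and $w:=h_{j-1}\ge1$. By \eqref{eq:old}, only the collar and the layers with $s_P\le k<t$ matter. Their total range is at most $2h_{j+1}+4$, and their offsets are at most $\beta h_{j+1}\le w$. As in Proposition~\ref{prop:one}, they agree with a $\G_i$-measurable quantity unless
\begin{enumerate}
\item[(A)] $d_b(x)<2+w$ for some cover $b$ with $s<s_b<t$, or
\item[(B)] $d_p(x)<4w$.
\end{enumerate}
It suffices to show that both events have conditional probability at most $C(w/h_j)^d$.

Let $b'$ be a child of $P$ later than $b_j$. Its frozen group is the active group of the preceding child $b''$. In these coordinates $p(s_{b'})=p(s_P)+\omega_{b''}$, and $\omega_{b''}$ is independent of $\G_i$. Therefore
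\begin{equation}\label{eq:anti}
\Pb\bigl(|y_l-p_l(s_{b'})|<5w\text{ for all frozen }l\text{ of }b'\bigm|\G_i\bigr)\le(40w/h_j)^d.
\end{equation}

A cover $b$ in (A) is a proper descendant of $P$, and satisfies $t-e_b<(2+w)/2\le h_j/2$. It is not $b_j$, which starts no later than $s$. It is not a proper descendant of $b_j$, since those end in the first half of $b_j$. So $b$ equals or descends from a later child $b'$ with $s_{b'}<t<e_{b'}+h_j/2$, and there are at most two such children. The widths of $b$ in the frozen coordinates of $b'$ are at most $w$. In those coordinates $|y_l-p_l(s_b)|<2+2w\le4w$. By \eqref{eq:frozen}, the event in \eqref{eq:anti} occurs. This bounds the probability of (A).

If $t$ lies in the first half of $P$, it lies in a later child $b'$. By \eqref{eq:frozen}, (B) then also implies the event in \eqref{eq:anti}. If $t$ lies in the second half, $p(t)$ is a convex combination of the values of $p$ at the midpoint and at the end of $P$. The first value contains the vector $\omega$ of the last child, and the second contains $\omega_P$. Both vectors are independent of $\G_i$, and one of them has coefficient at least $1/2$. Conditioning on all other vectors bounds the probability of (B) by $(64w/h_j)^d$. This proves \eqref{eq:var}.

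Finally let $t>H$, and put $w:=h_{J-2}$. All covers end by time $H/2$, so $d_b>H\ge2+w$, and all offsets are at most $w$. Thus $g(x)$ equals a deterministic value unless $\|y-p(H)\|_\infty<4w$. This event has conditional probability at most $(32w/H)^d$. So the bound \eqref{eq:var} with $j=J-1$ holds here as well.

\smallskip\noindent\textbf{Step 5: Summation.}
Take these variance bounds as the functions $W_i$. For a fixed $t$, the bound $144$ is used for at most one leaf. The bound \eqref{eq:var} with index $j$ is used only for leaves in a single block of level $j+1$, hence at most $h_{j+1}$ times. By \eqref{eq:scales}, we may take $W=CJ$. Thus
\[
K/W\ge cH/(J2^J)\ge cH/(\log H)^{q+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first bound, fix a unit vector $u$ and take $f_\pm(x):=2\eps\|x\mp3ru\|$. Both functions are admissible when $H_1\ge6$. Their $(r,\eps)$-Goldstein stationary points lie within $2r$ of the respective minimizers, so the two solution sets are disjoint. The two laws of the output are therefore at total variation distance at least $1/3$. Since $|f_+-f_-|\le12r\eps$, their relative entropy is at most $72T(r\eps)^2/\sigma^2$. Pinsker's inequality gives the claim.

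For the other bounds, take $g$ from Proposition~\ref{prop:one} or~\ref{prop:many} and set
\[
f(x):=16\sqrt n\,r\eps\;g\bigl(x/(8r)\bigr).
\]
The initial gap of $f$ is at most $16\sqrt n\,r\eps H$, and its Lipschitz constant is $2\sqrt n\,\eps$ times that of $g$. So $f$ is admissible if $H_*=cH_1$ in Proposition~\ref{prop:one}, or if $H$ is the largest power of two below $cH_q$ in Proposition~\ref{prop:many}. By Lemma~\ref{lem:geom}, every $(r,\eps)$-Goldstein stationary point of $f$ lies in $8rE$. A sample of $f$ is a rescaled sample of $g$ with noise level $\tau=\sigma/(16\sqrt n\,r\eps)$. Lemma~\ref{lem:info} completes the proof.
\end{proof}

For fixed $L,\Gamma,\sigma$, with $r\le1$ and $\eps$ small, we have $M\asymp(r\eps)^{-1}$ and $H_q\asymp\min\{(r\eps)^{-1},\eps^{-(q+1)/2}\}$. Theorem~\ref{thm:main} now follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{remark}[Noisy comparisons]
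Theorem~\ref{thm:lower} also holds for the logistic oracle of \cite{CES}, which answers a pair $(x,x')$ by a bit with log-odds $(f(x')-f(x))/\sigma$. Indeed, the relative entropy between two bits with log-odds $a$ and $a'$ is at most $(a-a')^2/8$. The proofs apply after a change of constants, with each pair charged $W_i(x)+W_i(x')$ in Lemma~\ref{lem:info}. So the factor $\Gamma/(r\eps)$ is necessary for that oracle too, up to logarithms, when $n\ge6q+19$ is fixed and $\Gamma/(r\eps)\le\kappa^{(q+1)/2}$.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:concl}

With independent noise and fixed problem constants, finding a Goldstein stationary point in dimension at most four costs the same as one sufficient-decrease test, up to a subpolynomial factor. For a radius that is fixed or polynomial in $\eps$, this fails from dimension five on. In a sufficiently large fixed dimension, which depends on the degree of that polynomial, paying for one accurate test at every descent step is optimal up to logarithms.

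For fixed $r$, our results determine the exponent of $1/\eps$ in every dimension except $5\le n\le24$. In dimension five it lies between $21/10$ and $5/2$. It remains to close these gaps, and to find the best constant in the factor $\eps^{-\Theta(n)}$ that governs very small radii. We have counted oracle calls only, and the practical value of flooding inside a direct-search code is untested.

\appendix

\section{Proof of the Lattice Descent Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
Let $z$ be nonterminal, let $\zeta^*$ be the element of least norm in $\partial_rf(\Delta z)$, and put $v:=-\zeta^*/\|\zeta^*\|$. By the projection theorem, $\langle\zeta,v\rangle\le-\eps$ for all $\zeta\in\partial_rf(\Delta z)$.

Let $x$ minimize $f_r$ on $Q_z$. Then $\|x-\Delta z\|\le r/8$, and $\Delta\le r/4$. For $\|u\|\le1/2$, the segment from $x+ru$ to $x+ru+\Delta v$ thus stays within $7r/8$ of $\Delta z$. Lebourg's mean value theorem \cite[Theorem~2.3.7]{Clarke} writes the increment of $f$ along this segment as $\langle\zeta,\Delta v\rangle$, with $\zeta$ a Clarke subgradient at one of its points. The increment is therefore at most $-\eps\Delta$. Integrating in $u$ gives
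\[
f_r(x+\Delta v)\le f_r(x)-\eps\Delta.
\]
The point $x+\Delta v$ lies in a cell $Q_{z'}$ with $\|z'-z\|_\infty\le1$. Hence $F(z')\le F(z)-1$, and in particular $z'\ne z$.

Next, $f_r(0)\le f(0)+Lr/2$ and $f_r\ge\inf f$. So
\[
F(0)-\inf F\le\frac{\Gamma+Lr/2}{\eps\Delta}<N.
\]
Finally, $f_r$ is $L$-Lipschitz and $Q_{z'}=Q_z+\Delta(z'-z)$ for all $z,z'$. This gives $|F(z)-F(z')|\le\kappa\|z-z'\|\le\kappa\sqrt n\,\|z-z'\|_\infty$.
\end{proof}

\section{Construction of the Random Estimates}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
We estimate $f_r$ on the whole cell at once. Let $\mathbb B$ be the unit ball, and let $O$ be the open ball of radius $1/4$, both centered at the origin. Draw $U$ uniformly from $\mathbb B$. Take a sample $Y$ at $\Delta z+rU$ and a sample $Y'$ at $\Delta z$, and define the random function
\[
Z(\xi):=Y'+\operatorname{vol}(\mathbb B)\,(Y-Y')\,\psi(U-\xi),\qquad\xi\in O.
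\]
The function $\psi(\cdot-\xi)$ is a probability density supported in $\mathbb B$. Hence the conditional mean of $Z(\xi)$ given the past is $\bar Z(\xi):=f_r(\Delta z+r\xi)$.

Regard $Z$ as an element of the Sobolev space $\mathcal H:=W^{n,2}(O)$. This is a Hilbert space, and Sobolev's embedding theorem gives $\sup_O|h|\le C\|h\|_{\mathcal H}$. The norms $\|\psi(U-\cdot)\|_{\mathcal H}$ are at most $C$. Conditionally on the past, $\EE(Y-Y')^2\le3(2\sigma^2+L^2r^2)$, and therefore
\[
\EE\|Z-\bar Z\|_{\mathcal H}^2\le\EE\|Z-f(\Delta z)\|_{\mathcal H}^2\le C(\sigma+Lr)^2.
\]
Let $\hat Z$ be the average of $m$ successive copies of $Z$. Their errors are martingale differences in $\mathcal H$, so
\[
\EE\sup\nolimits_O|\hat Z-\bar Z|^2\le C(\sigma+Lr)^2/m.
\]
Minimize $\hat Z/(\eps\Delta)$ over $\{\xi:\Delta z+r\xi\in Q_z\}\subset O$, which requires no further samples. The minimum estimates $F(z)$ with mean square error at most $C_0M^2/m$, where $C_0$ depends only on $n$.

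With $m=\lceil4C_0M^2/a^2\rceil$, Chebyshev's inequality gives accuracy $a$ with conditional probability at least $3/4$. Since $a\le N=4\sqrt n\,M$, we have $m\le C(M/a)^2$. By the Azuma--Hoeffding inequality, the median of $\lceil8\log(1/\delta)\rceil$ successive estimates has accuracy $a$ with conditional probability at least $1-\delta$.
\end{proof}

\end{document}
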